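# Learning-Augmented Robust Recourse with Weak Predictions: Tight Bounds for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented recourse uses a prediction of the future model to balance the price of a recourse under that model (consistency) against its worst-case price (robustness). The existing framework requires the entire predicted parameter vector. We determine how far this requirement can be weakened for generalized linear models with Lipschitz losses, unconstrained features, $L^1$ costs, and $L^\infty$-bounded model changes. With $d$ features and polynomially bounded parameters, $O(\log d)$ bits tailored to the applicant suffice to optimize either objective alone to inverse-polynomial accuracy. In contrast, every fixed nontrivial mixture of the two needs $d-o(d)$ bits in the worst case, even to be approximated within a constant factor for logistic regression. We also give the asymptotically exact worst-case additive loss for every mixture and every number of bits per feature.

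## 1 Introduction

A person whose loan application is rejected by a classifier will want to know what to change. *Algorithmic recourse* answers with a cheap modification that reverses the decision (Wachter et al., 2018; Ustun et al., 2019). Since the classifier may be retrained before the person returns, *robust recourse* protects against all nearby models, at a higher price (Upadhyay et al., 2021). Kayastha, Gkatzelis, and Jabbari (2026) reduce this price using an unreliable prediction of the next model. Their objective puts weight $\beta$ on robustness and $1-\beta$ on consistency, and their optimality theorem covers $\beta\in\{0,1\}$.

Their framework asks for a forecast of every model parameter. A real designer may have only a noisy forecast, a few trial applications, or a recourse suggested by the lender. Kayastha et al. leave weaker and noisy feedback as an open direction. There is a reason for optimism. Under $L^1$ costs, an optimal recourse for the predicted model changes a single feature, and the optimal robust recourse ignores the prediction. One might expect a compromise between the two to need equally little information.

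We show that this expectation is wrong, and we determine by how much.

**Our Results** We consider generalized linear models with a 1-Lipschitz loss, $d$ unconstrained features, $L^1$ costs, and model changes of $L^\infty$ norm at most $\alpha$. The predictor knows the applicant $x_0$ and may send any signal. In this overview, all parameters and the inverse accuracy are polynomially bounded, and $W=2\alpha\|x_0\|_1$.

- *A separation.* The objective can be optimized with no information at $\beta=1$, with $O(\log d)$ bits at $\beta=0$, and with $d+O(\log d)$ bits at any $\beta$. For fixed $\beta\in(0,1)$ and $\rho<1$, no algorithm using $\rho d$ bits guarantees a constant-factor approximation (Theorem 3.6). This holds on logistic regression instances where the full prediction makes robustness and consistency almost simultaneously optimal.

- *The exact loss.* With $(\rho+o(1))d$ bits, the worst-case additive loss is $(\Delta_\beta(\rho)+o(1))W$ as $d,W\to\infty$, for an explicit function $\Delta_\beta$ (Theorems 3.5 and 3.7). For every budget between $\omega(\log^2 d)$ and $o(d)$ bits, the coefficient is
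$$
\Delta_\beta(0)=\begin{cases}\beta(1-2\beta)/(1-\beta), & \beta\le 1/3,\\ (1-\beta)/4, & \beta\ge 1/3.\end{cases}
$$

- *The whole frontier.* We characterize how well the entire Pareto frontier can be preserved in the worst case at each rate. With $o(d)$ bits, asymptotic losses of $aW$ in robustness and $bW$ in consistency can be guaranteed exactly when $a+2\sqrt b\ge1$ (Theorem 4.1).

The lower bounds allow randomization and unlimited computation.

### 1.1 Related Work

The closest work is that of Kayastha et al. (2026), whose model and objective we adopt. Other work on optimal robust recourse treats $L^p$-bounded model changes (Kyaw et al., 2025) and predictive multiplicity (Turbal et al., 2026; Jabbari, 2026). Yahyati et al. (2026) study how quantizing the deployed model affects recourse. To our knowledge, no earlier work bounds the information about a prediction that is needed to trade robustness against consistency in recourse.

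Alghouass et al. (2026) study the analogous trade-off for robust scheduling, given a fully specified predicted scenario. Short predictions have been studied for online problems (Angelopoulos et al., 2020; Antoniadis et al., 2023; Li et al., 2026), and predicted solutions for mechanism design (Christodoulou et al., 2024). A deterministic $B$-bit scheme is also a menu of $2^B$ recourses. This connects our question to diverse counterfactuals (Mothilal et al., 2020) and finite adaptability (Bertsimas and Caramanis, 2010).

Reductions from string guessing are a standard tool in advice complexity (Emek et al., 2011; Böckenhauer et al., 2014), and the weighted guessing game that we use was studied by Mikkelsen (2016). Lemma A.1, the test channel in Lemma B.2, and Lemma B.3 are classical rate–distortion arguments (Shannon, 1959; Blahut, 1972; Csiszár and Körner, 2011), which we prove in the form we need. Our contribution is the two-way reduction for recourse. We identify the guessing game that its objective contains, and we show that no instance is asymptotically harder than this game.

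## 2 Preliminaries

A model $\theta\in\mathbb R^d$ gives the point $x\in\mathbb R^d$ the score $\theta\cdot x$. The loss of a score is given by a non-increasing, 1-Lipschitz function $\phi:\mathbb R\to\mathbb R_+$, which need not be convex. *Logistic regression* with cross-entropy loss and intercept $c$ corresponds to $\phi(z)=\ell(z+c)$, where $\ell(z)=\ln(1+e^{-z})$. In that case $x$ is rejected if $\theta\cdot x+c<0$.

An *instance* consists of $\phi$, an applicant $x_0$, a current model $\theta_0$, and parameters $\alpha,\lambda>0$. The future model lies in $\Theta_\alpha=\{\theta:\|\theta-\theta_0\|_\infty\le\alpha\}$. The *price* of a recourse $x$ under $\theta$ is
$$J(x,\theta)=\phi(\theta\cdot x)+\lambda\|x-x_0\|_1 .$$
The smallest score of $x$ over $\Theta_\alpha$ is $u(x)=\theta_0\cdot x-\alpha\|x\|_1$. Its worst-case price is therefore
$$F(x)=\phi(u(x))+\lambda\|x-x_0\|_1.$$

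For a prediction $\hat\theta\in\Theta_\alpha$, Kayastha et al. (2026) define *robustness* and *consistency* by
$$R(x)=F(x)-\min_{x'}F(x'),\qquad C(x,\hat\theta)=J(x,\hat\theta)-\min_{x'}J(x',\hat\theta),$$
and seek to minimize
$$K_\beta(x,\hat\theta)=\beta R(x)+(1-\beta)\,C(x,\hat\theta).\tag{1}$$

We write $\log$ for the base-2 logarithm, $I$ for mutual information in bits, and $e_i$ for the $i$-th unit vector. The binary entropy is $h$, and $h^{-1}$ takes values in $[0,1/2]$.

## 3 Weak-Prediction Framework

We separate the *predictor*, who knows $\hat\theta$, from the *designer*, who chooses the recourse. Both know the instance and $\beta$.

**Definition 3.1 (Scheme).** In a scheme, the predictor maps $\hat\theta$ to a possibly random signal $M$, and the designer maps $M$ to a possibly random recourse $y$. The scheme *uses at most $B$ bits* if $I(\hat\theta;M)\le B$ for every distribution of $\hat\theta$.

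A message with at most $2^B$ possible values qualifies, even with shared randomness. Our upper bounds use deterministic messages of this kind. Our lower bounds need the information constraint only for distributions on the corners of $\Theta_\alpha$.

**Definition 3.2 (Excess).** The excess of a scheme is
$$\sup_{\hat\theta\in\Theta_\alpha}\Big\{\mathbb E\,K_\beta(y,\hat\theta)-\min_xK_\beta(x,\hat\theta)\Big\}.$$

Only some features affect the required information. Let $w_i=|x_0[i]|$. Let $\sigma_i\in\{\pm1\}$ point from $x_0[i]$ toward zero, with $\sigma_i=1$ if $w_i=0$, and put $\tau_i=\sigma_i\theta_0[i]$. Feature $i$ is *contested* if $w_i>0$ and $\tau_i>\|\theta_0\|_\infty-2\alpha$. From now on, $n\le d$ is the number of contested features, and
$$W=2\alpha\sum_{i\text{ contested}}w_i\;\le\;2\alpha\|x_0\|_1 .$$
For an accuracy $\delta>0$, define
$$\Lambda=\|\theta_0\|_\infty+\alpha+\lambda,\qquad D=F(x_0)/\lambda,\qquad P=\log(2d+\Lambda D/\delta).$$
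"Polynomially bounded" means that $\Lambda D/\delta\le d^{O(1)}$, so that $P=O(\log d)$.

**Proposition 3.3.** *On every instance, excess at most $\delta$ is attainable with no bits if $\beta=1$, with $O(P)$ bits if $\beta=0$, and with $n+O(P)$ bits for any $\beta$.*

The proof is in Appendix B.3.

### 3.1 Lower Bounds

For $s,t,\mu>0$, let
$$G_\mu(s,t)=\log\frac{2-2^{-\mu s}-2^{-\mu t}}{1-2^{-\mu(s+t)}} .$$
For $\beta\in(0,1)$ and $\rho\ge0$, define
$$\Delta_\beta(\rho)=\sup_{\mu>0}\frac{G_\mu(s,t)-\rho}{\mu},\qquad s=\min\Big\{\beta,\frac{1-\beta}2\Big\},\quad t=1-\beta-s.\tag{2}$$
Below, $s$ and $t$ always have these values.

**Proposition 3.4.** *The value $\Delta_\beta(\rho)$ is positive for $\rho<1$ and zero for $\rho\ge1$, and $\Delta_\beta(0)=st/(s+t)$. For $\beta\ge1/3$ and $\rho\le 1$,*
$$\Delta_\beta(\rho)=\frac{1-\beta}{2}\,h^{-1}(1-\rho).$$

Our main lower bound is the following.

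**Theorem 3.5.** *Let $\beta\in(0,1)$, $\lambda\ge2\alpha>0$, $d\ge1$, and $W>0$. There is a logistic regression instance with these parameters, no intercept, a rejected applicant, and $n=d$, on which the following holds. For every $\rho\ge0$, every scheme using at most $\rho d$ bits has excess at least*
$$\Delta_\beta(\rho)\,W-\ln2 .$$

*Proof Sketch.* All features of the applicant are equally negative, and all current weights are equal. The prediction raises a random subset of the weights by $\alpha$ and lowers the others by $\alpha$.

A fully trusting designer pushes one raised feature as far as needed. But once that feature crosses zero, the adversary switches sides, and further effort earns $2\alpha$ less worst-case score per unit. We choose the common weight so that a raised feature is worth moving up to zero but no further, and a lowered feature is not worth moving. The designer must then guess the whole subset.

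In units of $W/d$, a missed feature costs $s$ and a wrongly chosen feature costs $t$. Guessing is hardest when the penalties are equal, but movement beyond zero must remain unprofitable, which forces $s\le\beta$. This explains the change of regime at $\beta=1/3$. The full proof is in Appendix A. ∎

The comparison recourse in that proof need not be accepted. Nor does the theorem say how large the excess is relative to the optimum of Objective (1). The next result addresses both points.

**Theorem 3.6.** *Fix $\beta,\gamma\in(0,1)$, $\rho\in[0,1)$, and $\lambda,\varepsilon>0$. For every sufficiently small $\alpha>0$ and every $d\ge\alpha^{-2}$, there are a logistic regression instance with an intercept and a rejected applicant, and a distribution of predictions, with the following properties.*

1. *Some recourse $x$, depending on $\hat\theta$, satisfies $\mathbb E[R(x)+C(x,\hat\theta)]\le\varepsilon W$. With probability at least $1-\varepsilon$, every model in $\Theta_\alpha$ assigns it acceptance probability at least $1-\gamma-\varepsilon$.*
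2. *Every scheme using at most $\rho d$ bits has $\mathbb E\,K_\beta(y,\hat\theta)\ge(\gamma\Delta_\beta(\rho)-\varepsilon)W$.*

*In particular, $\rho d$ bits cannot guarantee any constant-factor approximation of Objective (1).*

Taking $\gamma<1/2$ and $\varepsilon$ small makes the comparison recourse valid under all possible models, with high probability. Taking $\gamma\to1$ instead recovers the constant of Theorem 3.5.

### 3.2 Computing Recourses from Weak Predictions

A general instance has unequal features and weights, a continuum of predictions, and a loss that couples all coordinates. Nevertheless, the lower bound is tight.

**Theorem 3.7.** *For every instance, $\beta\in(0,1)$, $\rho\in[0,1]$, $\varepsilon\in(0,1/2]$, and $\delta>0$, there is a deterministic scheme that uses*
$$\rho n+O\big(\varepsilon^{-2}\log^2(d/\varepsilon)+P\big)$$
*bits and has excess at most $(\Delta_\beta(\rho)+3\varepsilon)W+\delta$. The implied constant is absolute.*

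The predictor applies Algorithm 1 to a minimizer of Objective (1).

> **Algorithm 1: CompressRecourse**
>
> **Input:** the instance, $\hat\theta$, and a recourse, split into moves $z$ toward zero and a remainder $r$.
>
> 1. Redirect the uncontested moves in $z$ to a feature of largest absolute current weight.
> 2. Round the capacities $w_i$ down to a geometric grid, and transfer any overflow to $r$.
> 3. Make all but three moves in $z$ either empty or full.
> 4. Group features by capacity and approximate weight. In each group, replace the set of full moves by a codeword of no larger size. Transfer the missing effort to $r$.
> 5. Replace $r$ by a vector with at most two nonzero entries.
> 6. Send the codewords and a rounded description of the remaining moves.

*Proof Sketch.* Steps 1, 3, and 5 lose nothing, while Steps 2 and 6 incur only rounding errors. Step 4 has two ways to make up for a feature that the codeword misses. It can use a wrongly chosen feature from the same group, which essentially hurts only the predicted score. Or it can assign the effort to the remainder, which hurts only the worst-case score. The remainder is cheap to describe, since only three of its statistics matter. A minimax argument shows that the best mixture of these repairs costs at most $\Delta_\beta(\rho)$. See Appendix B for the full proof. ∎

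## 4 Implications

### 4.1 Robustness-Consistency Trade-off

Call $(a,b)\in\mathbb R_+^2$ *achievable at rate $\rho$* if the following holds for each fixed $\varepsilon>0$. Every instance and accuracy $\delta$ admit a menu of at most $2^{\rho n+o(d)+O(P)}$ recourses such that, for every $\hat\theta$ and every $x$, some $y$ in the menu satisfies
$$R(y)\le R(x)+(a+\varepsilon)W+\delta,\qquad C(y,\hat\theta)\le C(x,\hat\theta)+(b+\varepsilon)W+\delta .$$
The asymptotic terms may depend on $\varepsilon$ but must be uniform over instances.

**Theorem 4.1.** *A pair $(a,b)\in\mathbb R_+^2$ is achievable at rate $\rho\in[0,1]$ if and only if $\beta a+(1-\beta)b\ge\Delta_\beta(\rho)$ for all $\beta\in(0,1)$. At rate zero, this condition is $a+2\sqrt b\ge1$.*

### 4.2 Weak and Noisy Feedback

**Corollary 4.2.** *Take the instance of Theorem 3.5 with $\lambda=1$, $\alpha=1/2$, and $W=d$.*

1. *Suppose the designer receives $\hat\theta\cdot x_0$ and the optimal consistent recourse that uses only the first feature of largest predicted weight. It may then make $o(d)$ adaptive queries, each returning one weight or one accept/reject decision of $\hat\theta$. Its excess is at least $(\Delta_\beta(0)-o(1))d$.*
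2. *Suppose the designer receives $\hat\theta$ with independent Gaussian noise of variance $\varsigma^2$ in each coordinate. Its excess is at least $\Delta_\beta\big(\tfrac12\log(1+\alpha^2/\varsigma^2)\big)d-\ln2$.*

For example, at $\beta=1/2$, every rule for combining this consistent recourse with the optimal robust recourse loses at least $(1/4-o(1))\,\alpha\|x_0\|_1$ on some prediction. Both results of this section are proved in Appendix C.

## 5 Conclusion and Discussion

In the setting studied here, partially trusting a prediction can require exponentially more bits than fully trusting it, and Equation (2) gives the asymptotic worst-case price of every shortfall.

Three questions remain. First, our upper bounds let the predictor tailor its signal to the applicant. The lower bounds also cover a single public announcement for all applicants, but they need not be tight there. Second, the upper bound uses $L^1$ costs and unconstrained features to make the remainder sparse. Other costs or actionability constraints may change the answer. Third, our results concern the worst case. It would be useful to measure how many features are contested in deployed models.

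## References

- Y. Alghouass, E. Balkanski, V. Goyal, N. Megow. A consistency-robustness framework for robust optimization: Integrating predictions into robust scheduling. arXiv:2608.00848, 2026.
- S. Angelopoulos, C. Dürr, S. Jin, S. Kamali, M. Renault. Online computation with untrusted advice. *ITCS*, 2020.
- A. Antoniadis et al. Paging with succinct predictions. *ICML*, 2023.
- D. Bertsimas, C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Trans. Automatic Control*, 2010.
- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Information Theory*, 1972.
- H.-J. Böckenhauer et al. The string guessing problem as a method to prove lower bounds on the advice complexity. *Theoretical Computer Science*, 2014.
- G. Christodoulou, A. Sgouritsa, I. Vlachos. Mechanism design augmented with output advice. *NeurIPS*, 2024.
- I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. 2nd edition, 2011.
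- Y. Emek, P. Fraigniaud, A. Korman, A. Rosén. Online computation with advice. *Theoretical Computer Science*, 2011.
- S. Jabbari. Optimizing recourse under predictive multiplicity. arXiv:2611.05774, 2026.
- K. Kayastha, V. Gkatzelis, S. Jabbari. Learning-augmented robust algorithmic recourse. *TMLR*, 2026. arXiv:2410.01580.
- P. Kyaw, K. Kayastha, S. Jabbari. Optimal robust recourse with $L^p$-bounded model change. arXiv:2509.21293, 2025.
- S. Li, Y. Li, K. He. Compressing value predictions for learning-augmented metrical task systems. arXiv:2609.33580, 2026.
- J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. *ICALP*, 2016.
- R. Mothilal, A. Sharma, C. Tan. Explaining machine learning classifiers through diverse counterfactual explanations. *FAT\**, 2020.
- C. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.
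- M. Sion. On general minimax theorems. *Pacific J. Mathematics*, 1958.
- B. Turbal, I. Voitsitska, L. Semenova. ElliCE: Efficient and provably robust algorithmic recourse via the Rashomon sets. arXiv:2602.07674, 2026.
- S. Upadhyay, S. Joshi, H. Lakkaraju. Towards robust and reliable algorithmic recourse. *NeurIPS*, 2021.
- B. Ustun, A. Spangher, Y. Liu. Actionable recourse in linear classification. *FAT\**, 2019.
- S. Wachter, B. Mittelstadt, C. Russell. Counterfactual explanations without opening the black box. *Harvard J. Law & Technology*, 2018.
- C. Yahyati, I. Lamaakal, K. El Makkaoui, I. Ouahbi. When bits break recourse: Counterfactual-faithful quantization. arXiv:2605.17160, 2026.

## A Omitted Details from Section 3.1

Besides basic properties of mutual information, the appendices use two standard facts.

- *The Donsker–Varadhan inequality.* For distributions $p,q$ and a bounded function $g$, we have $\mathrm{KL}(p\|q)\ge\mathbb E_p\,g-\log\mathbb E_q\,2^g$.
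- *The minimax theorem* (Sion, 1958). Suppose a continuous function is convex in its first argument and concave in its second, both domains are convex, and the first is compact. Then the minimum over the first argument and the supremum over the second can be exchanged.

### A.1 The Guessing Game

For $X\in\{0,1\}$ and $Y\in[0,1]$, let
$$\operatorname{pen}(X,Y)=sX(1-Y)+t(1-X)Y.$$
Given $\mu>0$, put
$$\eta_1=1-2^{-\mu s},\qquad \eta_0=1-2^{-\mu t},\qquad \pi_\mu=\frac{\eta_0}{\eta_0+\eta_1}.$$
Then
$$2^{-G_\mu(s,t)}=1-\frac{\eta_0\eta_1}{\eta_0+\eta_1}.\tag{3}$$

**Lemma A.1.** *Let $X_1,\dots,X_d$ be independent Bernoulli$(\pi_\mu)$ variables, and let $Y\in[0,1]^d$ satisfy $I(X;Y)\le\rho d$. Then*
$$\frac1d\,\mathbb E\sum_i\operatorname{pen}(X_i,Y_i)\ge\frac{G_\mu(s,t)-\rho}{\mu}.$$

*Proof.* The function $y\mapsto\mathbb E\,2^{-\mu\operatorname{pen}(X_i,y)}$ is convex. Its values at $0$ and $1$ are $1-\pi_\mu\eta_1$ and $1-(1-\pi_\mu)\eta_0$. By (3), both equal $2^{-G_\mu(s,t)}$, so this number bounds the function on $[0,1]$.

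Apply the Donsker–Varadhan inequality to the joint law of $(X,Y)$, the product of its two marginals, and $g=-\mu\sum_i\operatorname{pen}(X_i,Y_i)$. Under the product law, $\mathbb E\,2^g\le2^{-dG_\mu(s,t)}$. Hence
$$\rho d\ge-\mu\,\mathbb E\sum_i\operatorname{pen}(X_i,Y_i)+dG_\mu(s,t).\qquad∎$$

*Proof of Proposition 3.4.* By (3), $0\le G_\mu\le1$, and $G_\mu\to1$ as $\mu\to\infty$. This proves the claims about the sign of $\Delta_\beta$.

Equation (3) also gives $G_\mu/\mu\to st/(s+t)$ as $\mu\to0$. Conversely, Lemma A.1 with a constant $Y$ gives
$$G_\mu/\mu\le\min\{s\pi_\mu,\;t(1-\pi_\mu)\}\le st/(s+t).$$
Thus $\Delta_\beta(0)=st/(s+t)$.

If $\beta\ge1/3$, then $s=t=(1-\beta)/2$ and
$$G_\mu=1-\log(1+2^{-\mu s})=\min_{p\in[0,1/2]}\{1-h(p)+\mu sp\}.$$
Writing $\kappa=1/\mu$ and applying the minimax theorem gives
$$\Delta_\beta(\rho)=\min_{p\in[0,1/2]}\;\sup_{\kappa>0}\{sp+\kappa(1-h(p)-\rho)\}=s\,h^{-1}(1-\rho).\qquad∎$$

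### A.2 Proof of Theorem 3.5

Both lower bounds use the same family of instances. Given $\gamma\in(0,1]$ and $w>0$, let $\nu=\lambda/\gamma$, and assume $\nu\ge2\alpha$. Set
$$x_0=-w\mathbf 1,\qquad\theta_0=\tau\mathbf 1,\qquad\tau=\nu-\alpha+2\alpha s.$$
All models in $\Theta_\alpha$ have positive weights, all features are contested, and $W=2\alpha wd$.

For $X\in\{0,1\}^d$, define a prediction and a comparison recourse by
$$\hat\theta_X[i]=\tau-\alpha+2\alpha X_i,\qquad x_X[i]=-w(1-X_i).$$
For any recourse $x$, let $Y_i(x)$ be $1+x[i]/w$ clipped to $[0,1]$.

**Lemma A.2.** *Suppose $\phi(z)=A-\gamma z+\operatorname{gap}(z)$ for a constant $A$ and a function $\operatorname{gap}\ge0$. Then, for all $x$ and $X$,*
$$K_\beta(x,\hat\theta_X)-K_\beta(x_X,\hat\theta_X)\ge\frac{\gamma W}d\sum_i\operatorname{pen}(X_i,Y_i(x))-\max_{\theta\in\Theta_\alpha}\operatorname{gap}(\theta\cdot x_X).$$

*Proof.* Up to a term independent of $x$, the value $K_\beta(x,\hat\theta_X)$ equals
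$$\gamma\sum_i\psi_i(x[i])+\beta\operatorname{gap}(u(x))+(1-\beta)\operatorname{gap}(\hat\theta_X\cdot x),$$
where
$$\psi_i(z)=\nu|z+w|-\beta(\tau z-\alpha|z|)-(1-\beta)\hat\theta_X[i]\,z .$$

On $(-w,0)$, the slope of $\psi_i$ is $-2\alpha s+2\alpha(1-\beta)(1-X_i)$. This equals $-2\alpha s$ if $X_i=1$ and $2\alpha t$ if $X_i=0$.

On $(0,\infty)$, the slope is larger by $2\alpha\beta$, so it is nonnegative because $s\le\beta$. On $(-\infty,-w)$, it is smaller by $2\nu$, so it is negative. Therefore clipping $x[i]$ to $[-w,0]$ does not increase $\psi_i$, and
$$\psi_i(x[i])-\psi_i(x_X[i])\ge2\alpha w\operatorname{pen}(X_i,Y_i(x)).$$

Sum over $i$ and discard the nonnegative gap terms at $x$. The gap terms at $x_X$ sum to at most the stated maximum, because $u(x_X)$ and $\hat\theta_X\cdot x_X$ are both scores of models in $\Theta_\alpha$. ∎

*Proof of Theorem 3.5.* Take $\gamma=1$, $w=W/(2\alpha d)$, and $\phi=\ell$. The applicant is rejected, since $\theta_0\cdot x_0<0$.

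We have $\ell(z)=-z+\ln(1+e^z)$. Every score of $x_X$ is nonpositive, so the maximum in Lemma A.2 is at most $\ln2$.

Fix $\mu>0$, draw $X$ as in Lemma A.1, and run the scheme on $\hat\theta_X$ to obtain $y$. By data processing, $I(X;Y(y))\le\rho d$. Lemmas A.1 and A.2 give
$$\mathbb E\big[K_\beta(y,\hat\theta_X)-K_\beta(x_X,\hat\theta_X)\big]\ge\frac{G_\mu(s,t)-\rho}{\mu}\,W-\ln2 .$$
The excess is at least the left-hand side. The instance does not depend on $\mu$, so we may take the supremum over $\mu$. ∎

### A.3 Proof of Theorem 3.6

Choose $\mu$ with $(G_\mu(s,t)-\rho)/\mu\ge\Delta_\beta(\rho)-\varepsilon/2$. Put $\pi=\pi_\mu$ and draw $X$ as in Lemma A.1.

Let $\zeta=\ln(1/\gamma-1)$, so that $\ell'(\zeta)=-\gamma$. With $\nu=\lambda/\gamma$, fix $\omega>0$ such that $\nu\omega\pi>\zeta$. Use the family of Appendix A.2 with
$$w=\omega/d,\qquad\phi(z)=\ell(z+c),\qquad c=\zeta+\nu\omega(1-\pi).$$
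Thus $W=2\alpha\omega$. The constants in $O(\cdot)$ below are independent of $\alpha$ and $d$. For small $\alpha$ we have $\nu\ge2\alpha$, and the applicant is rejected because
$$\theta_0\cdot x_0+c\le\zeta-\nu\omega\pi+\alpha\omega<0.$$

Every weight of every $\theta\in\Theta_\alpha$ is within $2\alpha$ of $\nu$. Writing $\bar X=\frac1d\sum_iX_i$, we obtain
$$|\theta\cdot x_X+c-\zeta|\le Z:=\nu\omega|\bar X-\pi|+2\alpha\omega .\tag{4}$$
Since $\operatorname{Var}\bar X\le1/(4d)$ and $d\ge\alpha^{-2}$, we have $\mathbb EZ^2=O(\alpha^2)$.

*Part 2.* Apply Lemma A.2 with the tangent line to $\phi$ at $\zeta-c$. Since $0\le\ell''\le1/4$, the gap is nonnegative, and by (4) it is at most $Z^2/8$ at every score of $x_X$. Using Lemma A.1, data processing, and $K_\beta(x_X,\hat\theta_X)\ge0$, we get
$$\mathbb E\,K_\beta(y,\hat\theta_X)\ge\gamma\big(\Delta_\beta(\rho)-\varepsilon/2\big)W-O(\alpha^2).$$
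The last term is at most $\varepsilon W/2$ for small $\alpha$.

*Part 1.* We use the recourse $x_X$. Let $\bar\tau=\tau+\alpha=\nu+2\alpha s$, and let $v$ be either of the score functions $u$ and $x\mapsto\hat\theta_X\cdot x$. In both cases,
$$v(x)-v(x_0)\le\bar\tau\|x-x_0\|_1\quad\text{for all }x,$$
with equality at $x=x_X$. Put $\tilde\ell(z)=\ell(z)+\lambda z/\bar\tau$. Then
$$\phi(v(x))+\lambda\|x-x_0\|_1\ge\tilde\ell(v(x)+c)-\frac{\lambda}{\bar\tau}\,(v(x_0)+c),$$
again with equality at $x_X$.

The function $\tilde\ell$ has second derivative in $[0,1/4]$, and its minimizer is $\zeta'=\ln(\bar\tau/\lambda-1)=\zeta+O(\alpha)$. Consequently, each of $R(x_X)$ and $C(x_X,\hat\theta_X)$ is at most
$$\tilde\ell(v(x_X)+c)-\tilde\ell(\zeta')\le(Z+O(\alpha))^2/8$$
for the corresponding $v$. Their expected sum is $O(\alpha^2)$, which is at most $\varepsilon W$ for small $\alpha$.

By Markov's inequality, $\Pr[Z>\varepsilon]\le\varepsilon$ for small $\alpha$. The sigmoid is 1-Lipschitz and equals $1-\gamma$ at $\zeta$, so (4) gives the claim about acceptance.

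Finally, suppose a scheme approximates Objective (1) within a factor $N$, in expectation, for every prediction. Parts 1 and 2 imply $\gamma\Delta_\beta(\rho)-\varepsilon\le N\varepsilon$. Since $\Delta_\beta(\rho)>0$, this fails for small $\varepsilon$. ∎

## B Omitted Details from Section 3.2

### B.1 Plans and Codes

A *plan* is a pair $(z,r)$ with $z\in\prod_i[0,w_i]$ and $r\in\mathbb R^d$. It represents the recourse
$$x(z,r)=x_0+\sum_iz_i\sigma_ie_i+r.$$
We track three quantities:
$$L=\|z\|_1+\|r\|_1,\qquad U=\theta_0\cdot x(z,r)-\alpha\big(\|x_0\|_1-\|z\|_1+\|r\|_1\big),\qquad V=\hat\theta\cdot x(z,r).$$

**Observation B.1.** *Every plan satisfies $\|x(z,r)-x_0\|_1\le L$ and $u(x(z,r))\ge U$. Every recourse has a plan for which both are equalities.*

The inequalities follow from the triangle inequality. For equality, let $z_i$ be $\sigma_i(x[i]-x_0[i])$ clipped to $[0,w_i]$, and let $r$ be the remaining displacement.

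For a pair of binary variables $(X,Y)$, write
$$m=\Pr[X=1,Y=0],\qquad f=\Pr[X=0,Y=1].$$
Let $\mathcal D(\pi,\rho)$ be the set of joint laws with $\Pr[X=1]=\pi$, $I(X;Y)\le\rho$, and $f\le m$. This set is compact and convex, because mutual information is continuous and convex when the law of $X$ is fixed. The next lemma balances the two repairs in Step 4 of Algorithm 1.

**Lemma B.2.** *For every $\pi\in[0,1]$, $\beta\in(0,1)$, and $\rho\ge0$, some law in $\mathcal D(\pi,\rho)$ satisfies*
$$\beta(m-f)+(1-\beta)f\le\Delta_\beta(\rho).$$

*Proof.* First drop the constraint $f\le m$. All minima below are over laws with $\Pr[X=1]=\pi$. Writing $t'=1-\beta-s'$, the minimax theorem gives
$$\min_{I\le\rho}\big\{\beta\max(m-f,0)+(1-\beta)f\big\}=\max_{s'\in[0,\beta]}\;\min_{I\le\rho}\{s'm+t'f\}.\tag{5}$$
If $s'=0$, take $Y\equiv0$. If $t'\le0$, take $Y\equiv1$. In both cases the inner minimum is at most $0\le\Delta_\beta(\rho)$.

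Now let $s',t'>0$ and fix $\mu>0$. Define $\operatorname{pen}'$, $\eta_0'$, and $\eta_1'$ as in Appendix A.1, using $s',t'$ in place of $s,t$. Let $q(j)=\eta'_j/(\eta'_0+\eta'_1)$ for $j\in\{0,1\}$, and set
$$\Pr[Y=j\mid X=i]=q(j)\,2^{\,G_\mu(s',t')-\mu\operatorname{pen}'(i,j)} .$$
By identity (3), which holds for any positive penalties, these probabilities sum to one for each $i$. For this law,
$$I(X;Y)\le\mathbb E\log\frac{\Pr[Y\mid X]}{q(Y)}=G_\mu(s',t')-\mu(s'm+t'f).$$
A second application of the minimax theorem, followed by the substitution $\kappa=1/\mu$, yields
$$\min_{I\le\rho}\{s'm+t'f\}=\sup_{\kappa>0}\min\{s'm+t'f+\kappa(I-\rho)\}\le\sup_{\mu>0}\frac{G_\mu(s',t')-\rho}\mu .$$

The function $s'\mapsto2^{-\mu s'}+2^{-\mu(1-\beta-s')}$ is convex and symmetric about $(1-\beta)/2$. On $[0,\beta]$ it is therefore minimized at $s$. Hence $G_\mu(s',t')\le G_\mu(s,t)$, and (5) is at most $\Delta_\beta(\rho)$.

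It remains to restore the constraint. If the minimizing law in (5) has $f>m$, then $\Pr[Y=1]>\pi$. Multiply $Y$ by an independent Bernoulli variable with mean $\pi/\Pr[Y=1]$. The new law has $m=f$, and neither $f$ nor the mutual information has increased. ∎

We turn such a law into a codebook by the usual type-covering argument.

**Lemma B.3.** *Let $k\ge1$ and $0\le j\le k$ be integers, and fix a law in $\mathcal D(j/k,\rho)$. There is a family of at most $2^{\rho k}(k+1)^{O(1)}$ subsets of a $k$-element set with the following property. For every $j$-element subset $S$, some member $T$ satisfies*
$$|T\setminus S|\le fk,\qquad0\le|S|-|T|\le(m-f)k .$$

*Proof.* Define
$$N_{01}=\lfloor fk\rfloor,\quad N_{10}=N_{01}+\lfloor(m-f)k\rfloor,\quad N_{11}=j-N_{10},\quad N_{00}=k-j-N_{01}.$$
These integers are nonnegative, and each is within $2$ of $k$ times the corresponding joint probability.

Let $I'$ be the mutual information of the law $N/k$. The quantity $kI'$ is a signed sum of values of $z\log z$ at the four counts, their row and column sums, and $k$. On $[0,k]$, a bounded change in $z$ changes $z\log z$ by $O(\log(k+1))$. Thus $kI'\le\rho k+O(\log(k+1))$.

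Fix $S$, and draw $T$ uniformly among sets of size $N_{11}+N_{01}$. The probability that $|S\setminus T|=N_{10}$ and $|T\setminus S|=N_{01}$ is
$$p=\binom j{N_{10}}\binom{k-j}{N_{01}}\Big/\binom k{N_{11}+N_{01}}\ge(k+1)^{-2}\,2^{-kI'} .$$
Here we used $2^{ah(b/a)}/(a+1)\le\binom ab\le2^{ah(b/a)}$. Such a $T$ has the required properties.

Now draw $\lceil k/p\rceil$ sets independently. The probability that some $S$ has no suitable set among them is at most $2^ke^{-k}<1$. ∎

### B.2 Proof of Theorem 3.7

Fix $\hat\theta$ and any target recourse $x$. We may assume $\|x-x_0\|_1\le D$. Otherwise
$$J(x_0,\hat\theta)\le F(x_0)<J(x,\hat\theta)\le F(x),$$
and we can replace $x$ by $x_0$. Start with a plan for $x$ that attains equality in Observation B.1. None of the following modifications increases $L$. If $n=0$, skip Steps 2–4 and take $H=\emptyset$.

**Step 1.** Let $e^*$ be a signed coordinate vector with $\theta_0\cdot e^*=\|\theta_0\|_\infty$. For each uncontested $i$ with $z_i>0$, add $z_ie^*$ to $r$ and then set $z_i=0$. Both $U$ and $V$ increase by at least $\|\theta_0\|_\infty-\tau_i-2\alpha\ge0$ per unit moved.

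**Step 2.** Let $\bar w=W/(2\alpha)$. Define $\tilde w_i=0$ if $i$ is uncontested or $w_i<\varepsilon\bar w/n$. Otherwise, let $\tilde w_i$ be the largest number of the form $\bar w(1-\varepsilon)^j$, with $j\in\mathbb Z_{\ge0}$, that is at most $w_i$. Then
$$\sum_{i\text{ contested}}(w_i-\tilde w_i)\le2\varepsilon\bar w.$$

To *transfer* an amount $p\le z_i$ means to subtract $p$ from $z_i$ and add $p\sigma_ie_i$ to $r$. A transfer preserves $x(z,r)$ and $V$, and it lowers $U$ by at most $2\alpha p$. Transfer $\max(z_i-\tilde w_i,0)$ for every $i$. This lowers $U$ by at most $2\varepsilon W$.

**Step 3.** For fixed $r$, the quantities $L,U,V$ depend on $z$ only through
$$\sum_iz_i,\qquad\sum_iz_i\tau_i,\qquad\sum_iz_i\sigma_i\hat\theta[i].$$
Replace $z$ by a vertex of the polytope obtained by fixing these three sums inside $\prod_i[0,\tilde w_i]$. The set $H=\{i:0<z_i<\tilde w_i\}$ then has at most three elements.

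**Step 4.** Partition the features $i\notin H$ with $\tilde w_i>0$ into groups according to
$$\tilde w_i\qquad\text{and}\qquad\left\lfloor\frac{\|\theta_0\|_\infty-\tau_i}{2\alpha\varepsilon}\right\rfloor.$$
These features are contested, so the second quantity takes $O(1/\varepsilon)$ values. There are $O(\varepsilon^{-2}\log(d/\varepsilon))$ groups in total, and they are determined by $H$ and the instance.

Consider a group $g$ with $k$ features of capacity $\tilde w$, and put $W_g=2\alpha\tilde wk$. Note that $\sum_gW_g\le W$. Let $S$ be the set of its features with $z_i=\tilde w$. All its other features have $z_i=0$.

Take a law in $\mathcal D(|S|/k,\rho)$ and its codebook from Lemma B.3, both agreed in advance for each pair $(k,|S|)$. Write $m_g,f_g$ for the parameters of this law, and let $T$ be a codeword for $S$.

Since $|T|\le|S|$, we can pair every $j\in T\setminus S$ with a distinct $i\in S\setminus T$. For each pair, set $z_j=\tilde w$ and $z_i=0$. Because $|\tau_i-\tau_j|\le2\alpha\varepsilon$, this lowers $U$ by at most $2\alpha\varepsilon\tilde w$ and $V$ by at most $2\alpha(1+\varepsilon)\tilde w$. For each of the $|S|-|T|$ unpaired features of $S\setminus T$, transfer all of $z_i$.

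The full moves in the group are now exactly those in $T$. In total, this group lowers $U$ by at most $(m_g-f_g+\varepsilon)W_g$ and $V$ by at most $(f_g+\varepsilon)W_g$.

**Step 5.** Replace $r$ by a vector of minimum $L^1$ norm with the same inner products with $\theta_0$ and $\hat\theta$. After splitting positive and negative parts, this is a linear program in standard form with two equations. It has an optimal solution with at most two nonzero entries. The replacement preserves $V$ and does not lower $U$.

**Step 6.** The represented recourse is now $x_0$, plus the full moves specified by the codewords, plus
$$\xi=r+\sum_{i\in H}z_i\sigma_ie_i.$$
The vector $\xi$ has at most five nonzero entries, and $\|\xi\|_1\le L\le D$. Round its entries toward zero to multiples of $\delta/(5\Lambda)$, and call the resulting recourse $y$. Both $F$ and $J(\cdot,\hat\theta)$ are $\Lambda$-Lipschitz in the $L^1$ norm, so rounding changes each by at most $\delta$.

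**Message length.** The designer can reconstruct $y$ from $H$, the rounded $\xi$, and, for each group, $|S|$ and the index of $T$. The first two items take $O(P)$ bits. A group of size $k$ takes $\rho k+O(\log(d+1))$ bits. Summing over groups gives the stated budget.

**Excess.** Since $\phi$ is non-increasing and 1-Lipschitz, Observation B.1 and the estimates above give
$$
\begin{aligned}
R(y)&\le R(x)+\sum_g(m_g-f_g)W_g+3\varepsilon W+\delta,\\
C(y,\hat\theta)&\le C(x,\hat\theta)+\sum_gf_gW_g+\varepsilon W+\delta .
\end{aligned}\tag{6}
$$
Take $x$ to minimize Objective (1), and choose the laws from Lemma B.2. Weighting the two inequalities by $\beta$ and $1-\beta$ proves the theorem. ∎

### B.3 Proof of Proposition 3.3

For $\beta=1$, the designer minimizes $F$, which does not depend on the prediction.

For $\beta=0$, take an optimal consistent recourse. Its distance from $x_0$ is at most $D$. Spend this entire distance on a coordinate maximizing $|\hat\theta[i]|$, in the direction that raises the predicted score. The result has the same cost and no smaller score, so it is also optimal. Sending the coordinate and the move, rounded to a multiple of $\delta/\Lambda$, takes $O(P)$ bits.

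For general $\beta$, follow Appendix B.2 with $\tilde w_i=w_i$ for contested features and $\tilde w_i=0$ otherwise, omitting the transfers of Step 2 and all of Step 4. Send the set of full moves explicitly, using $n$ bits. The only loss is the final rounding error $\delta$. ∎

## C Omitted Details from Section 4

As a supremum of affine functions of $\rho$, the function $\Delta_\beta$ is lower semicontinuous. In particular,
$$\Delta_\beta(\rho+o(1))\ge\Delta_\beta(\rho)-o(1).\tag{7}$$

*Proof of Theorem 4.1.* Suppose the inequalities hold. For every $\pi$, the minimax theorem and Lemma B.2 give
$$\min_{\mathcal D(\pi,\rho)}\max\{m-f-a,\;f-b\}=\sup_{\beta\in(0,1)}\;\min_{\mathcal D(\pi,\rho)}\{\beta(m-f-a)+(1-\beta)(f-b)\}\le0 .$$
We can therefore use laws with $m_g-f_g\le a$ and $f_g\le b$ in Appendix B.2. Let the menu consist of all recourses that the designer can output. After rescaling $\varepsilon$, the bounds (6) show that $(a,b)$ is achievable.

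Conversely, suppose $(a,b)$ is achievable, and fix $\beta$ and $\varepsilon$. Take the instance of Theorem 3.5 with $\lambda=1$, $\alpha=1/2$, and $W=d$. With $\delta=1$, we have $P=O(\log d)$. The predictor can name the menu item that approximates a minimizer of Objective (1). This scheme uses $(\rho+o(1))d$ bits and has excess at most
$$(\beta a+(1-\beta)b+\varepsilon)d+1.$$
Apply Theorem 3.5 and (7), let $d\to\infty$, and then let $\varepsilon\to0$. We obtain $\beta a+(1-\beta)b\ge\Delta_\beta(\rho)$.

For $\rho=0$, direct minimization and Proposition 3.4 give
$$\Delta_\beta(0)=\min_{a\in[0,1]}\Big\{\beta a+(1-\beta)\frac{(1-a)^2}4\Big\}.$$
The set $\{(a,b)\in\mathbb R_+^2:a+2\sqrt b\ge1\}$ is closed, convex, and upward closed. By the last display, its supporting half-planes are $a\ge0$, $b\ge0$, and $\beta a+(1-\beta)b\ge\Delta_\beta(0)$ for $\beta\in(0,1)$. It equals their intersection. ∎

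*Proof of Corollary 4.2.* For the first part, consider the corner predictions $\hat\theta_X$, which are the only ones used in the proof of Theorem 3.5. The applicant's score and the specified consistent recourse are determined by $\sum_iX_i$ and the first index of largest weight. Together they take at most $d(d+1)$ values. Each further query has at most two possible answers. Conditional on the designer's random choices, the transcript therefore takes $2^{o(d)}$ values. Theorem 3.5 and (7) give the claim.

For the second part, each coordinate of $\hat\theta-\theta_0$ has second moment at most $\alpha^2$. The Gaussian channel bound then gives $I(\hat\theta;M)\le\frac d2\log(1+\alpha^2/\varsigma^2)$, and Theorem 3.5 applies. ∎
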